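\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newcommand{\Post}{\mathit{Post}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\last}{[\mathit{end}]}
\newcommand{\LTL}{LTL$_{-X}$}

\title{A short completeness proof for a control strategy algorithm for finite, non-blocking alternating transition systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite, non-blocking alternating transition systems serve as abstractions of control systems subject to disturbances. Zhang, Zhu and Yang built a control strategy algorithm for them on the planner of Kabanza et al. From the correctness and completeness of that planner, they deduced that their algorithm is complete for total \LTL\ formulas, that is, those recognized by a deterministic B\"uchi automaton. The substance of their theorem is that a strategy enforcing such a formula can be replaced by a finite plan. We prove this by cutting the tree of the strategy at a single level, with K\"onig's lemma as the only tool. A second short argument removes the totality assumption without determinizing automata. Given the same theorem on the planner, the algorithm is therefore complete for all \LTL\ formulas.
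\end{abstract}

\section{Introduction}
A common way to design a controller for a temporal specification is to solve the control problem on a finite abstraction of the plant. When disturbances are present, the abstraction has to separate the inputs that the controller chooses from those that it does not. Pola and Tabuada~\cite{PT} use alternating transition systems for this purpose.

Zhang, Zhu and Yang~\cite{ZZY} find control strategies for finite, non-blocking alternating transition systems by calling the planner of Kabanza, Barbeau and St-Denis~\cite{KBS}. The planner searches for finite plans, whereas a control strategy may use unbounded memory. Completeness of their algorithm thus comes down to showing that a finite plan exists whenever a strategy does. Their main theorem \cite[Theorem~5.13]{ZZY} covers total formulas. Its proof lifts the strategy to a product automaton, bounds the time at which an accepting state first repeats, builds an auxiliary transition system, and converts that system into a plan.

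The shortest alternative that we know regards the product as a B\"uchi game and applies memoryless determinacy. That result is proved by iterating attractor constructions (see~\cite{CHP}), or by ranking the nodes of a winning strategy and choosing nodes of least rank (see~\cite{EJ,Ohl}). Formulas that are not total are left open in~\cite{ZZY}, although finite plans for them can be obtained from the B\"uchi--Landweber theorem~\cite{BL,PR}. The usual proof determinizes a B\"uchi automaton and then solves a Muller, Rabin or parity game. Kupferman and Vardi~\cite{KV} avoid determinization in their algorithm, but use it to obtain a finite witness in their proof.

This paper constructs the plan directly from the given strategy. For a total formula, we keep the first $m$ levels of the strategy tree and send each edge leaving level $m$ back into the first $n$ levels. The whole proof consists in choosing $n$ and then $m$ (Lemma~\ref{lem:total}). It uses no attractors, ranks or fixed points. Cutting a tree and looping back is an old idea, due to Rabin~\cite{Rab} and to Hossley and Rackoff~\cite{HR}, and it is also the idea of~\cite{ZZY}. The saving comes from not requiring a backward edge to return to an ancestor or to an accepting state. All branches can then be cut at the same level, and repetitions need not be tracked.

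For an arbitrary formula, we attach a vector of ordinals to each node of the tree and keep finitely many nodes by Dickson's lemma~\cite{Dic} (Lemma~\ref{lem:all}). This replaces both the determinization and the solution of a game. The ingredients are known. The ordinals form a co-B\"uchi progress measure~\cite{Kla,Ohl}, and Filiot, Jin and Raskin~\cite{FJR} compare vectors of bounded counters indexed by automaton states. The closest earlier work is that of Bouyer, Le Roux and Thomasset~\cite{BLT} and of Casares and Ohlmann~\cite{CO}, who extract finite memory from well-quasi-orders. We do not know of an earlier proof that combines these ideas to avoid determinization.

Section~2 states the control problem. Sections~3 and~4 describe the planner and the algorithm. Section~5 contains all the proofs, none of which uses a lemma of~\cite{ZZY}. Section~6 concludes.

\section{Alternating transition systems and the control problem}
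We follow the notation of~\cite{ZZY}. The non-empty finite sequences over a set $Q$ form $Q^+$, and the infinite ones form $Q^\omega$. A sequence $s$ has $i$-th term $s[i]$ and prefixes $s[1,i]=s[1]\cdots s[i]$. If it is finite, it has length $|s|$ and last term $s\last$, and it counts as a prefix of itself.

\begin{definition}
An \emph{alternating transition system} $T=(Q,A,B,\longrightarrow,O,H)$ has non-empty sets $Q$ of states, $A$ of control labels and $B$ of disturbance labels, a relation ${\longrightarrow}\subseteq Q\times A\times B\times Q$, and an observation map $H:Q\to O$. It is \emph{finite} when $Q$, $A$ and $B$ are. It is \emph{non-blocking} when for all $q,a,b$ there is a transition $q\xrightarrow{a,b}q'$.
\end{definition}

Throughout, $T$ is finite and non-blocking. Hence every set
\[
\Post(q,a)=\{q' : q\xrightarrow{a,b}q'\text{ for some }b\in B\}
\]
is non-empty. We also fix a finite set $\mathbb P$ of atomic propositions and a valuation $\Pi:Q\to2^{\mathbb P}$.

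The formulas of \LTL\ are built from $\mathbb P$ with $\neg$, $\wedge$ and $\mathbf U$, and are interpreted on infinite words over $2^{\mathbb P}$. A proposition holds at the positions whose letter contains it. The formula $\phi_1\mathbf U\phi_2$ holds at position $i$ if $\phi_2$ holds at some $j\ge i$ and $\phi_1$ holds at all $k$ with $i\le k<j$. For $\sigma\in Q^\omega$, we write $\sigma\models\phi$ if $\phi$ holds at the first position of $\Pi(\sigma[1])\Pi(\sigma[2])\cdots$.

\begin{definition}
A \emph{control strategy} is a map $f:Q^+\to A$. Its set of \emph{outcomes} from a state $q_0$ is
\[
\Out(q_0,f)=\{\sigma\in Q^\omega:\sigma[1]=q_0,\ \sigma[i+1]\in\Post(\sigma[i],f(\sigma[1,i]))\text{ for all }i\}.
\]
The strategy \emph{enforces} $\phi$ from $q_0$ if all these outcomes satisfy $\phi$.
\end{definition}

The non-empty finite prefixes of outcomes are called \emph{histories}. They form a finitely branching tree with root $q_0$. The children of a history $s$ are the sequences $sq$ with $q\in\Post(s\last,f(s))$, and the infinite branches of the tree are exactly the outcomes.

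\begin{problem}\label{prob}
Given $T$, $\Pi$ and an \LTL\ formula $\phi$, find a state and a control strategy enforcing $\phi$ from that state, if there are any.
\end{problem}

\section{The planner of Kabanza et al.}
We view $T$ as a reactive agent in the sense of~\cite{KBS}: in state $q$, each action $a\in A$ has duration $1$ and successor set $\Post(q,a)$. The plans for this agent take the following form.

\begin{definition}
A \emph{reactive plan} from $q_0$ is a finite set of rules $(i,q_i,a_i,N_i)$, one for each \emph{plan state} $i\in\{1,\dots,k\}$. Here $q_i\in Q$ is the \emph{label} of $i$, $a_i\in A$ and $N_i\subseteq\{1,\dots,k\}$. We require $q_1=q_0$ and
\begin{equation}\label{eq:plan}
\{q_j:j\in N_i\}=\Post(q_i,a_i)\qquad\text{for every }i.
\end{equation}
A \emph{path} is a finite or infinite sequence $i_1i_2\cdots$ with $i_1=1$ and $i_{l+1}\in N_{i_l}$. The label sequences of infinite paths are the \emph{trajectories} of the plan. The plan \emph{satisfies} $\phi$ if it has a trajectory and all its trajectories satisfy $\phi$.
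\end{definition}

By (\ref{eq:plan}), no $N_i$ is empty, so every plan has a trajectory.

The algorithm under study calls the planner as a subroutine. We take the specification of this subroutine from \cite[Theorem~16 and Section~7.5]{KBS}, in the form used in~\cite{ZZY}. It is understood to include termination when there is no plan, as the loop over initial states in~\cite{ZZY} presupposes.

\begin{theorem}[\cite{KBS}]\label{thm:planner}
Given the agent above, $\Pi$, a state $q_0$ and an \LTL\ formula $\phi$, the planner returns a reactive plan from $q_0$ satisfying $\phi$ if there is one, and reports failure otherwise.
\end{theorem}

This statement concerns finite plans only. It does not say that a plan exists when some control strategy enforces $\phi$.

\section{The control strategy algorithm}
To solve Problem~\ref{prob}, the algorithm of~\cite{ZZY} calls the planner for each $q_0\in Q$ in turn. It returns \emph{false} if all calls fail. At the first successful call it proceeds as follows.
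\begin{enumerate}
\item[(1)] In each set $N_i$ of the plan found, it keeps exactly one plan state for each label occurring there. Call the result $RP$. Condition (\ref{eq:plan}) still holds, and a path of $RP$ is now determined by its labels.
\item[(2)] For $s\in Q^+$, it sets $f_{RP}(s)=a_i$ if $s$ labels a path of $RP$ ending in $i$, and $f_{RP}(s)=a_1$ if $s$ labels no path.
\item[(3)] It returns $q_0$ and $f_{RP}$.
\end{enumerate}
In~\cite{ZZY}, the plan states kept in step~(1) are selected with the help of a reachable cycle. Our proofs apply to every selection.

\section{Correctness and completeness of the algorithm}
We begin with correctness.

\begin{theorem}\label{thm:correct}
If the algorithm returns $q_0$ and $f_{RP}$, then $f_{RP}$ enforces $\phi$ from $q_0$.
\end{theorem}
\begin{proof}
Let $\sigma\in\Out(q_0,f_{RP})$. Its first term labels the path consisting of plan state $1$. If $\sigma[1,l]$ labels a path of $RP$ ending in $i$, then $f_{RP}(\sigma[1,l])=a_i$. Thus $\sigma[l+1]\in\Post(q_i,a_i)$, and by (\ref{eq:plan}) the path extends to one labelled $\sigma[1,l+1]$. So $\sigma$ is a trajectory of $RP$, and hence of the plan found by the planner. That plan satisfies $\phi$ by Theorem~\ref{thm:planner}.
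\end{proof}

For completeness we need automata, and a way of turning a strategy into a plan.

\begin{definition}
A \emph{B\"uchi automaton} consists of a finite state set $S$, sets $S_0,F\subseteq S$ of initial and accepting states, and transitions labelled by letters of $2^{\mathbb P}$. It reads a state $q$ of $T$ as the letter $\Pi(q)$, and we write $x\xrightarrow{q}y$ for a transition on that letter. A \emph{run} on an infinite word is a sequence $x_0x_1\cdots$ in which $x_0\in S_0$ and the $i$-th letter leads from $x_{i-1}$ to $x_i$. The word is \emph{accepted} if some run visits $F$ infinitely often.

The automaton is \emph{total} if it has one initial state and exactly one transition from each state on each letter. A formula is \emph{total} if some total automaton accepts exactly the words satisfying it.
\end{definition}

\begin{definition}
Let $\Hist$ be the tree of histories of a strategy $f$ from $q_0$. A \emph{folding} is a map $r:\Hist\to\Hist$ with finite range such that $r(q_0)=q_0$ and $r(s)\last=s\last$ for all $s$. The plan $RP(r)$ has the range of $r$ as its set of plan states, numbered so that $q_0$ comes first. The rule for a plan state $g$ is
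\[
\bigl(g,\ g\last,\ f(g),\ \{r(gq):q\in\Post(g\last,f(g))\}\bigr).
\]
\end{definition}

Since $r(gq)$ ends in $q$, condition (\ref{eq:plan}) holds, and $RP(r)$ is a reactive plan from $q_0$. A path $g_1g_2\cdots$ with trajectory $\sigma$ satisfies
\begin{equation}\label{eq:fold}
g_1=q_0,\qquad g_i\,\sigma[i+1]\in\Hist,\qquad g_{i+1}=r(g_i\,\sigma[i+1]).
\end{equation}
The next lemma is all that remains for the theorem of~\cite{ZZY}.

\begin{lemma}\label{lem:total}
If $f$ enforces a total formula $\phi$ from $q_0$, then some reactive plan from $q_0$ satisfies $\phi$.
\end{lemma}
\begin{proof}
Take a total automaton for $\phi$, and let $\delta(s)$ be its state after reading $s\in Q^+$. Call $s$ \emph{accepting} if $\delta(s)\in F$, and call $(s\last,\delta(s))$ the \emph{type} of $s$. Choose integers $m>n\ge1$ such that
\begin{enumerate}
\item[(a)] every history has the same type as some history of length at most $n$;
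\item[(b)] every history of length $m$ has an accepting prefix longer than $n$.
\end{enumerate}
The number $n$ exists because there are finitely many types. Given $n$, the histories with no accepting prefix longer than $n$ form a subtree of $\Hist$. It has no infinite branch, because $f$ enforces $\phi$. By K\"onig's lemma it is finite, so $m$ exists.

Put $r(s)=s$ if $|s|\le m$. Otherwise let $r(s)$ be a history of the same type as $s$ and of length at most $n$. This is a folding. Let $g_1g_2\cdots$ be a path of $RP(r)$ with trajectory $\sigma$. As $r$ preserves $\delta$, induction on (\ref{eq:fold}) gives $\delta(g_i)=\delta(\sigma[1,i])$. The path follows edges of $\Hist$ up to length $m$, drops to length at most $n$, and repeats this forever. By (b), it meets an accepting history on each climb. So the run on $\sigma$ visits $F$ infinitely often, and $\sigma\models\phi$.
\end{proof}

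A different folding handles all formulas. It starts from the standard translation of temporal logic~\cite{VW}: \emph{for every \LTL\ formula, some B\"uchi automaton, in general nondeterministic, accepts exactly the words satisfying it.}

\begin{lemma}\label{lem:all}
If $f$ enforces an \LTL\ formula $\phi$ from $q_0$, then some reactive plan from $q_0$ satisfies $\phi$.
\end{lemma}
\begin{proof}
Take a B\"uchi automaton for $\neg\phi$. Let $V$ be the set of pairs $(s,x)\in\Hist\times S$ such that reading $s$ can lead from an initial state to $x$. Give each $(s,x)\in V$ an edge to $(sq,y)\in V$ whenever $sq\in\Hist$ and $x\xrightarrow{q}y$. Call this edge \emph{bad} if $x\in F$. No path in $V$ has infinitely many bad edges, since it would yield an outcome of $f$ satisfying $\neg\phi$.

Write $u\prec v$ if some path from $v$ to $u$ contains a bad edge. There is no infinite chain $v_1\succ v_2\succ\cdots$, so the recursion $\rho(v)=\sup\{\rho(u)+1:u\prec v\}$ assigns an ordinal to each $v\in V$. For an edge $v\to w$, every $u\prec w$ satisfies $u\prec v$, and $w\prec v$ if the edge is bad. Therefore
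\begin{equation}\label{eq:rank}
\rho(w)\le\rho(v)\text{ for every edge }v\to w,\text{ strictly if the edge is bad.}
\end{equation}
Fix an ordinal $\Omega$ greater than all these values, and put $\rho(s,x)=\Omega$ for the pairs of $\Hist\times S$ outside $V$. For histories $g$ and $s$, define
\[
g\sqsubseteq s\iff g\last=s\last\ \text{ and }\ \rho(g,x)\le\rho(s,x)\text{ for all }x\in S.
\]

\textbf{Claim} (Dickson's lemma). There is a finite $G\subseteq\Hist$ such that every history $s$ has some $g\in G$ with $g\sqsubseteq s$.

Otherwise we can choose histories $s_1,s_2,\dots$ successively so that $s_i\not\sqsubseteq s_j$ whenever $i<j$. Pass to an infinite subsequence with constant last state. Every infinite sequence of ordinals has an infinite non-decreasing subsequence: take a least term, then a least later term, and so on. Apply this to $\rho(s_i,x)$ for each of the finitely many $x\in S$ in turn. The remaining histories satisfy $s_i\sqsubseteq s_j$ for $i<j$. This contradiction proves the claim.

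Add $q_0$ to $G$, and choose $r(s)\in G$ with $r(s)\sqsubseteq s$ and $r(q_0)=q_0$. This is a folding. Let $g_1g_2\cdots$ be a path of $RP(r)$ with trajectory $\sigma$, and let $x_0x_1\cdots$ be any run on $\sigma$. Then $(g_1,x_1)\in V$. If $(g_i,x_i)\in V$, then (\ref{eq:fold}) and (\ref{eq:rank}) give
\[
\rho(g_{i+1},x_{i+1})\le\rho(g_i\,\sigma[i+1],x_{i+1})\le\rho(g_i,x_i)<\Omega,
\]
and so $(g_{i+1},x_{i+1})\in V$. By induction, these inequalities hold for all $i$. The middle one is strict whenever $x_i\in F$. Ordinals cannot decrease forever, so the run visits $F$ only finitely often. The automaton for $\neg\phi$ thus rejects $\sigma$, that is, $\sigma\models\phi$.
\end{proof}

Completeness now follows. For total formulas, the statement below is \cite[Theorem~5.13]{ZZY}, and its proof does not use Lemma~\ref{lem:all}.

\begin{theorem}\label{thm:main}
Let $T$ be a finite, non-blocking alternating transition system, $\Pi$ a valuation, and $\phi$ an \LTL\ formula, total or not. Suppose that some control strategy enforces $\phi$ from some state. Then the control strategy algorithm, with the planner of Theorem~\ref{thm:planner}, returns a state $q'$ and a control strategy $f'$ such that $\sigma\models\phi$ for all $\sigma\in\Out(q',f')$.
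\end{theorem}
\begin{proof}
Suppose that $\phi$ can be enforced from $q_0$. There is a reactive plan from $q_0$ satisfying $\phi$, by Lemma~\ref{lem:total} if $\phi$ is total and by Lemma~\ref{lem:all} in general. By Theorem~\ref{thm:planner}, the planner succeeds at $q_0$ unless it has already succeeded at an earlier state. So the algorithm returns a pair $(q',f')$, and Theorem~\ref{thm:correct} applies to it.
\end{proof}

\section{Conclusion and future work}
Given the specification of the planner, the completeness theorem of Zhang, Zhu and Yang follows from one cut of the strategy tree. Folding the same tree by vectors of ordinals extends it to all \LTL\ formulas, which answers the question at the end of~\cite{ZZY} without appeal to the B\"uchi--Landweber theorem.

Unlike the game-theoretic proofs, our two lemmas give no bound on the size of the plan. Completeness needs none, because the algorithm never carries out either folding. It would be interesting to know whether the set $G$ in Lemma~\ref{lem:all} can be chosen, by an equally short argument, with size bounded explicitly in terms of $|Q|$ and $|S|$.

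\end{document}
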